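\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=1.1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\rule{1.5ex}{1.5ex}\par\medskip}

\newcommand{\rb}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\R}{\mathcal{R}}

\title{A Short Proof of the Calibration Identity \\ for the Choquet Loss in Set Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the convex loss function for set prediction introduced by Bach (2025), which is built
from the Choquet integral of a non-decreasing submodular size function. Its main property is an exact
identity: the excess risk of a prediction function is the integral of the excess risks of its level
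sets. We derive this identity from a single descent inequality, obtained by applying submodularity once
and telescoping. The proof uses no duality, no convexity, and no existence or nestedness of optimal
sets, and it is the same on all measurable output spaces.
\end{abstract}

\section{Introduction}

A set predictor maps an input $x\in\X$ to a subset of an output space $\Y$. This subset should be small
and should be likely to contain the output. Bach~\cite{bach2025} showed that all trade-offs between the
two goals can be learned with one convex loss function. We give a simpler proof of the main result of
that paper~\cite[Prop.~1]{bach2025}.

\paragraph{Size and loss function.}
Let $(X,Y)$ be a random pair in a product $\X\times\Y$ of measurable spaces, with conditional
distributions $Q^x=\P(Y\in\cdot\,|X=x)$. Subsets of $\Y$ and functions on $\Y$ are always taken
measurable. Size is measured by a real-valued set function $V$ with $V(\varnothing)=0$, which is
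non-decreasing and submodular:
$$
V(A\cup B)+V(A\cap B)\leqslant V(A)+V(B).
$$
The Choquet integral of $f:\Y\to\rb$ is
\begin{equation}
\label{eq:choquet}
v(f)=\int_{-\infty}^0 V(\{f\geqslant-\lambda\})\,d\lambda
+\int_0^{+\infty}\big[V(\{f\geqslant-\lambda\})-V(\Y)\big]\,d\lambda .
\end{equation}
We call $f$ \emph{admissible} if the second integral converges, so that $v(f)\in(-\infty,+\infty]$; all
bounded functions are admissible. For such $f$, the loss function is
$\ell(y,f)=v(f)+\frac12 f(y)^2$, and the risk of $g:\X\times\Y\to\rb$ is
$\R(g)=\E[\ell(Y,g(X,\cdot))]$.

\paragraph{Calibration identity.}
With $A(\lambda,x)=\{g(x,\cdot)\geqslant-\lambda\}$, the result to be proved is
\begin{equation}
\label{eq:main}
\begin{split}
\R(g)-\inf_{h:\X\times\Y\to\rb}\R(h)
=\E\bigg[\int_{-\infty}^{+\infty}\Big(& V(A(\lambda,X))+\lambda\,\P(Y\notin A(\lambda,X)|X)\\
&-\inf_{B\subseteq\Y}\big\{V(B)+\lambda\,\P(Y\notin B|X)\big\}\Big)\,d\lambda\bigg].
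\end{split}
\end{equation}
The difficulty is that the right-hand side optimizes a separate set for each $\lambda$, while the level
sets of a function $h$ have to be nested. Our approach is to never ask that good sets be level sets. We
take \emph{arbitrary} sets $B_1,\dots,B_n$, one for each of $\lambda=\delta,2\delta,\dots,n\delta$, and
count how many of them miss each output:
$$
f=-\delta\,\big(1_{B_1^{\sf c}}+\cdots+1_{B_n^{\sf c}}\big).
$$
Each new term changes the risk by at most $\delta$ times the (centered) cost of its set, and the identity
follows by summation.

\subsection{Contributions}
\begin{itemize}
\item We prove Eq.~(\ref{eq:main}) in Section~\ref{sec:proof}, using only the definitions above and basic
integration theory. That section contains the whole proof.
\item We illustrate its scope in Section~\ref{sec:examples}, with an example where no optimal set exists
and with a version for bounded functions.
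\item We show in Section~\ref{sec:meas} that the same construction applies when $h$ is required to be
jointly measurable, a point that is left implicit in~\cite{bach2025}.
\end{itemize}

\subsection{Related work}
We know of two earlier routes to the identity. Both use the layer cake representation, as we do, and both
are written for finite sets and general separable convex terms.

\paragraph{Duality.}
In~\cite{bach2025}, Eq.~(\ref{eq:main}) is deduced from a lemma whose proof is referred
to~\cite[Prop.~8.5]{bach2013}. That result decomposes a duality gap over level sets. It relies on the base
polytope, the greedy algorithm, Fenchel duality, and the min-max theorem for submodular minimization.

\paragraph{Nested minimizers.}
The more elementary route has three steps: pick a minimizing set for each $\lambda$, show that these sets
are nested by the comparison argument of Topkis~\cite{topkis1978}, and build a function that has them as
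level sets for almost all $\lambda$. See~\cite{chambolle2009} for total variation,
and~\cite[Section~6]{bach2010} or~\cite[Section~8]{bach2013} for submodular functions. This is the
closest argument to ours. For the present loss, it needs an extra truncation when some outputs have
probability zero, since the function it builds may take the value $-\infty$. For infinite $\Y$, it also
needs an existence theorem, which is available under continuity assumptions on $V$ (see,
e.g.,~\cite[Lemma~6.5]{berczi2026}) but is false in general (Section~\ref{sec:examples}). Here the three
steps are replaced by one inequality, and neither issue arises.

\paragraph{Borrowed ideas.}
Lemma~\ref{lemma:cake} is the layer cake computation of~\cite[Lemma~2]{bach2025}, carried out for
functions of either sign. The bound on $v$ inside Lemma~\ref{lemma:descent} is an easy special case of the
subadditivity of the Choquet integral~\cite{choquet1954} (see~\cite{alfonsi2015} and its references for
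elementary proofs); we prove this case directly and do not claim it as new. Summing binary predictions over
thresholds without ordering them is also the idea behind the reduction of quantile regression to
classification in~\cite{langford2006}. Our contribution is to combine these ideas into a proof of
Eq.~(\ref{eq:main}).

\section{Proof of the calibration identity}
\label{sec:proof}

We first fix a probability measure $Q$ on $\Y$, which stands for one conditional distribution. The risks
of a function and of a set are
$$
L(f)=v(f)+\frac12\int_\Y f^2\,dQ,
\qquad
F_\lambda(B)=V(B)-V(\Y)+\lambda\,Q(B^{\sf c}).
$$
The optimal value $c(\lambda)=\inf_{B\subseteq\Y}F_\lambda(B)$ is finite and non-decreasing in $\lambda$,
and $c(\lambda)\leqslant F_\lambda(\Y)=0$. We set
$$
C=\int_0^{+\infty}c(\lambda)\,d\lambda\in[-\infty,0],
\qquad
D(f)=\int_{-\infty}^{+\infty}\big[F_\lambda(\{f\geqslant-\lambda\})-c(\lambda)\big]\,d\lambda
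\in[0,+\infty].
$$
Thus $D$ is the inner integral in Eq.~(\ref{eq:main}). We show that $D=L-C$, and then that $C=\inf L$.

\subsection{Integrated loss function}

\begin{lemma}
\label{lemma:cake}
For any admissible $f$, we have $D(f)=L(f)-C$. In particular, $L(f)\geqslant C$.
\end{lemma}
\begin{proof}
Let $A_\lambda=\{f\geqslant-\lambda\}$. For each $y\in\Y$,
$$
\frac12 f(y)^2=\int_{-\infty}^0|\lambda|\,1_{y\in A_\lambda}\,d\lambda
+\int_0^{+\infty}\lambda\,1_{y\notin A_\lambda}\,d\lambda .
$$
Integrating with respect to $Q$ and adding Eq.~(\ref{eq:choquet}) gives
\begin{equation}
\label{eq:cake}
L(f)=\int_{-\infty}^0\big[V(A_\lambda)+|\lambda|\,Q(A_\lambda)\big]\,d\lambda
+\int_0^{+\infty}F_\lambda(A_\lambda)\,d\lambda .
\end{equation}
For $\lambda<0$, the empty set minimizes $F_\lambda$, so the first integrand is
$F_\lambda(A_\lambda)-c(\lambda)$. It remains to add $-C=\int_0^{+\infty}(-c(\lambda))\,d\lambda$ to both
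sides. All sums are well defined, since no summand equals $-\infty$.
\end{proof}

\subsection{Descent inequality}

The next lemma is the only place where submodularity is used.

\begin{lemma}
\label{lemma:descent}
Let $0<\delta\leqslant\lambda$. For any $f:\Y\to[\delta-\lambda,0]$ and any $B\subseteq\Y$,
$$
L(f-\delta 1_{B^{\sf c}})\leqslant L(f)+\delta\,F_\lambda(B).
$$
\end{lemma}
\begin{proof}
Let $\tilde f=f-\delta1_{B^{\sf c}}$ and $A_t=\{f\geqslant-t\}$. The sets $A_t\cap B$ and $A_{t-\delta}$
have union $\{\tilde f\geqslant-t\}$ and intersection $A_{t-\delta}\cap B$. With
$w(t)=V(A_t\cap B)-V(A_t)$, submodularity for these two sets reads
$$
V(\{\tilde f\geqslant-t\})-V(A_t)\leqslant w(t)-w(t-\delta).
$$
Both $f$ and $\tilde f$ take values in $[-\lambda,0]$, so integrating over $t\in[0,\lambda]$ gives
$$
v(\tilde f)-v(f)\leqslant\int_{\lambda-\delta}^{\lambda}w(t)\,dt-\int_{-\delta}^0w(t)\,dt
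=\delta\,\big[V(B)-V(\Y)\big],
$$
because $A_t=\Y$ for $t\geqslant\lambda-\delta$ and $A_t=\varnothing$ for $t<0$. Moreover,
$u\mapsto\frac12u^2$ is $\lambda$-Lipschitz on $[-\lambda,0]$, so
$\frac12\tilde f^2-\frac12f^2\leqslant\delta\lambda1_{B^{\sf c}}$. We integrate this with respect to $Q$
and add the two bounds.
\end{proof}

\begin{lemma}
\label{lemma:value}
The infimum of $L$ over bounded functions is $C$.
\end{lemma}
\begin{proof}
Take any sets $B_1,\dots,B_n$. Starting from $L(0)=0$ and applying Lemma~\ref{lemma:descent} with
$\lambda=\delta,2\delta,\dots,n\delta$, we get
\begin{equation}
\label{eq:sum}
L\Big(-\delta\sum_{k=1}^n1_{B_k^{\sf c}}\Big)\leqslant\delta\sum_{k=1}^nF_{k\delta}(B_k).
\end{equation}
No constraint links the sets, so we may take the infimum over each of them separately. As $c$ is
non-decreasing,
$$
\inf_{f\ \mathrm{bounded}}L(f)\leqslant\delta\sum_{k=1}^nc(k\delta)
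\leqslant\int_\delta^{(n+1)\delta}c(\lambda)\,d\lambda .
$$
The right-hand side tends to $C$ as $n\to\infty$ and then $\delta\to0$. The reverse inequality is in
Lemma~\ref{lemma:cake}.
\end{proof}

\subsection{Final identity}

Lemmas~\ref{lemma:cake} and~\ref{lemma:value} give $L(f)-\inf L=D(f)$, which is Eq.~(\ref{eq:main}) for a
single input. We now average over inputs, and use a superscript $x$ when $Q=Q^x$.

We only ask that the terms of Eq.~(\ref{eq:main}) be meaningful. The functions $g$ and $h$ range over all
functions with admissible sections for which the risk, computed conditionally on $X$ as
$\R(h)=\E[L^X(h(X,\cdot))]$, exists in $[-\infty,+\infty]$. Since $\inf\R\leqslant\R(0)=0$, the left-hand
side is defined exactly when $\R(g)>-\infty$. For $g=0$, the right-hand side is $\E[-C^X]$ by
Lemma~\ref{lemma:cake}, so the statement presupposes that $x\mapsto C^x$ is measurable.

\begin{proposition}[{\cite[Prop.~1]{bach2025}}]
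\label{prop:main}
For any $g:\X\times\Y\to\rb$ with $\R(g)>-\infty$, Eq.~(\ref{eq:main}) holds as an equality in
$[0,+\infty]$.
\end{proposition}
\begin{proof}
For bounded $f$ and $a\in\rb$, a change of variable in Eq.~(\ref{eq:choquet}) gives
$v(f+a)=v(f)+aV(\Y)$. Hence $a\mapsto L^x(f+a)$ is a quadratic polynomial that tends to $+\infty$, and by
Lemma~\ref{lemma:value}, $L^x$ takes every real value above $C^x$. For each $x$ and $m\geqslant1$, we can
thus choose a bounded function $h_m(x,\cdot)$ with
$$
L^x(h_m(x,\cdot))=\max\{C^x,-m\}+1/m .
$$
This quantity is measurable in $x$, is at most $1$, and decreases to $C^x$, so $\R(h_m)\to\E[C^X]$ by
monotone convergence. Since $L^x\geqslant C^x$, we get $\inf_h\R(h)=\E[C^X]$. By Lemma~\ref{lemma:cake},
$$
\R(g)-\inf_h\R(h)=\E\big[L^X(g(X,\cdot))\big]+\E\big[-C^X\big]=\E\big[D^X(g(X,\cdot))\big],
$$
where the two expectations can be added because neither equals $-\infty$.
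\end{proof}

\section{Examples}
\label{sec:examples}

We describe two situations where $L$ has no minimizer, for a fixed distribution $Q$.

\paragraph{No optimal sets.}
Let $\Y=\{0,1,2,\dots\}$, with $V(A)=1$ if $A$ is infinite or contains $0$, and $V(A)=0$ otherwise. The
sets of size zero are closed under subsets and finite unions, so $V$ is non-decreasing and submodular. Let
$Q$ give positive mass to every point, and let $q=Q(\{0\})$. Then $c(\lambda)=\min\{\lambda q-1,0\}$ for
$\lambda\geqslant0$, and this infimum is not attained for any $\lambda\in(0,1/q)$. There are thus no
minimizers to nest. Nor is $v$ a supremum of integrals against countably additive measures, since the only
probability measure dominated by $V$ is the Dirac mass at $0$. Section~\ref{sec:proof} applies unchanged
and gives $\inf L=-1/(2q)$, which is not attained as $D>0$.

\paragraph{Outputs with probability zero.}
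If $\Y$ is finite, $V(A)=|A|$, and some output has probability zero, then $c\leqslant-1$ and $C=-\infty$,
so both sides of the identity are infinite. The same proof gives a finite version, for any $V$ and $Q$.
For $T>0$ and $f:\Y\to[-T,0]$, Eq.~(\ref{eq:cake}) becomes
$L(f)=\int_0^TF_\lambda(\{f\geqslant-\lambda\})\,d\lambda$. Taking $\delta=T/n$ in Eq.~(\ref{eq:sum}) and
letting $n\to\infty$ shows that the infimum over such functions is $\int_0^Tc(\lambda)\,d\lambda$. Hence
$$
L(f)-\inf_{h:\Y\to[-T,0]}L(h)=\int_0^T\big[F_\lambda(\{f\geqslant-\lambda\})-c(\lambda)\big]\,d\lambda .
$$

\section{Jointly measurable prediction functions}
\label{sec:meas}

As in~\cite{bach2025}, the infimum in Prop.~\ref{prop:main} carries no joint measurability constraint. One
may prefer to impose it. Call a set prediction $x\mapsto A(x)$ measurable if $\{(x,y):y\in A(x)\}$ is
measurable. For the risks of jointly measurable functions to be defined, $V(A(X))$ has to be a random
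variable for all such $A$ (after completing the probability space), which we assume in this section.

Some further regularity is then unavoidable.\footnote{Let $\X=\Y$ be uncountable, with the
$\sigma$-algebra of countable and co-countable sets. Let $V$ be the probability measure that vanishes on
countable sets, and let $Y=X$ have distribution $V$. Both the Dirac mass at $x$ and $V$ are versions of
$Q^x$, and they give $C^x=-\infty$ and $C^x=-1/2$ respectively. The risk of a jointly measurable function
does not depend on the version, so the constrained identity cannot hold for both.} It is enough that each
set prediction problem decomposes across inputs, a standard property that is taken for granted
in~\cite[Section~2]{bach2025}.

\begin{proposition}
\label{prop:meas}
Assume that for all $\lambda,\varepsilon>0$, some measurable set prediction $A$ satisfies
$F^X_\lambda(A(X))\leqslant c^X(\lambda)+\varepsilon$ almost surely. Then Prop.~\ref{prop:main} also holds
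with the infimum restricted to jointly measurable functions $h$.
\end{proposition}
\begin{proof}
Letting $\varepsilon\to0$ shows that $c^X(\lambda)$ is a random variable for $\lambda>0$, and so are its
integrals over intervals, as limits of Riemann sums. Let $A_k$ be given by the assumption for
$\lambda=k\delta$. The function $h(x,y)=-\delta\sum_{k=1}^n1_{y\notin A_k(x)}$ is jointly measurable and
takes finitely many values. By Eq.~(\ref{eq:sum}),
$$
\R(h)\leqslant\E\bigg[\int_\delta^{(n+1)\delta}c^X(\lambda)\,d\lambda\bigg]+n\delta\varepsilon .
$$
Letting $\varepsilon\to0$, $n\to\infty$ and $\delta\to0$, in this order, shows that the restricted infimum
is still $\E[C^X]$.
\end{proof}

The assumption holds in the usual settings:
\begin{itemize}
\item \textbf{Classification and regression.} If $c^x(\lambda)$ is an infimum over a fixed sequence of
sets, we take for $A(x)$ the first $\varepsilon$-optimal one. This covers finite $\Y$. It also covers
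$\Y=\rb^d$ when $V$ is continuous along decreasing sequences of compact sets, such as $V(A)=M(A)$ or
$V(A)=M(A+S)$, with $M$ a finite measure and $S$ compact. Indeed, compact sets suffice by inner regularity
of $Q^x$ and monotonicity of $V$, and each compact set is a decreasing intersection of finite unions of
closed dyadic cubes.

\item \textbf{Polish output spaces.} More generally, let $\Y$ be Polish, and let $V$ be a Borel function on
the Polish space of its compact subsets. Compact sets $K$ again suffice, and
$(Q,K)\mapsto V(K)+\lambda Q(K^{\sf c})$ is Borel because $Q(K)$ is jointly upper semi-continuous. A bounded
Borel function on a product of two Polish spaces has an $\varepsilon$-minimizer in the second variable that
is a universally measurable function of the first~\cite[Prop.~7.50]{bertsekas1978}. We take a Borel map
$Q\mapsto K(Q)$ that agrees with this selector almost surely under the law of $Q^X$, and set
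$A(x)=K(Q^x)$.
\end{itemize}

\section{Conclusion}
We obtained the calibration identity of~\cite{bach2025} from the layer cake representation and one descent
inequality. Two questions follow from this proof. (a) Eq.~(\ref{eq:sum}) turns set predictors trained
separately for each $\lambda$ into a single function with controlled risk, and the statistical behavior of
this estimator could be studied. (b) Since submodularity enters only through Lemma~\ref{lemma:descent},
approximate versions of that lemma may give calibration bounds for size functions that are not submodular.

\end{document}
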